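# Solving the Sub-Problems of Model Based Robust Regression at a Cubic Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based optimization reduces robust regression with $\ell_p$ losses to strongly convex sub-problems, each an average of $n$ norms of affine maps plus a regularizer. Moharrer, Kamran, Yeh, and Ioannidis solve these sub-problems with error $O(\log T/T)$ after $T$ single-sample steps. Accelerated finite-sum methods give $O(n/T^2)$, which is optimal for general Lipschitz losses. We show that the bounded-Jacobian assumption of Moharrer et al. permits a faster rate. For $1\le p\le2$, we obtain error $O(n^2\log^3T/T^3)$ from $T$ single-sample Jacobian products, in expectation and with high probability. We prove an $\Omega(n^2/T^3)$ lower bound for all randomized algorithms, even those that also take exact proximal steps. For every fixed $1\le p<\infty$, we show that the optimal deterministic rate is $\Theta(n^3/T^3)$.

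## 1 Introduction

Robust versions of autoencoders, multi-target regression, and matrix factorization share the form

$$\min_{\theta\in\mathcal C}\ \frac1n\sum_{i=1}^n\|F(\theta;x_i)\|_p+g(\theta),\tag{1}$$

where $F(\cdot;x_i):\mathbb R^d\to\mathbb R^N$ is the smooth residual of sample $x_i$, and the regularizer $g$ and the set $\mathcal C$ are convex. Model-Based Optimization (MBO) [2] repeatedly linearizes the residuals and solves the resulting convex sub-problem.

Moharrer et al. [1] introduced the Stochastic Alternating Direction Method (SADM) for this sub-problem. Their Theorem 1 assumes a bounded set $\mathcal C$, bounded residuals and Jacobians, and a Lipschitz, strongly convex $g$. After $T$ steps, the expected error and the squared distance between SADM's two averaged iterates are $O(\log T/T)$. With probability $1-\delta$, the error is $O(\log T/T+\sqrt{\log(1/\delta)/T})$.

That analysis uses the Jacobian bound to show that each loss is Lipschitz. With Lipschitz continuity alone, the best possible rate is $n/T^2$ [9]. However, the assumption bounds every *row* of the Jacobian, so a loss cannot be steep in many orthogonal directions. We exploit this to make the following contributions:

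- For $1\le p\le2$, which covers all the norms tested in [1], we give a randomized method with error $O(n^2\log^3(T/\delta)/T^3)$.
- For every $1\le p<\infty$, we give a deterministic method with error $O(p^2n^3/T^3)$.
- We show that the first rate is optimal up to the logarithmic factor, and that the second is optimal among deterministic methods for each fixed $p$.

Neither method needs $\mathcal C$ to be bounded or $g$ to be strongly convex. The table lists the rates, omitting the scale factor $M^2/\mu$ defined in Sec. 3.

| Result | Range of $p$ | Error after $T$ sample accesses |
|---|---|---|
| SADM [1] | all | $O(\log T/T)$ |
| Weighted averaging [4, 5] | all | $O(1/T)$ |
| Accelerated finite-sum methods [6, 9] | all | $O(n/T^2)$ |
| **Theorem 1(a)**, randomized | $[1,2]$ | $O(n^2\log^3T/T^3)$ |
| **Theorem 2(a)**, randomized | all | $\Omega(n^2/T^3)$ |
| **Theorem 1(b)**, deterministic | all | $O(p^2n^3/T^3)$ |
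| **Theorem 2(b)**, deterministic | all | $\Omega(n^3/T^3)$ |

Sec. 2 discusses earlier work, and Sec. 3 defines the sub-problem and the access model. Sec. 4 presents the methods and their rates, Sec. 5 gives the lower bounds, and Sec. 6 concludes. All proofs are in the appendices.

## 2 Related Work

**Stochastic ADMM and finite sums.** SADM adapts the online ADMM of Wang and Banerjee [3]. Weighted averaging yields $O(1/T)$ for strongly convex stochastic ADMM [4], and $O(\log(1/\delta)/T)$ with high probability for stochastic subgradient descent [5]. Methods that use the finite-sum structure converge quadratically in $1/T$ [6, 7, 8]. For $L$-Lipschitz components with proximal access and strong convexity $\mu$, the error is $O(L^2n/(\mu T^2))$ after logarithmically many passes, and Woodworth and Srebro [9] show that this is optimal. Their hard components are sums of about $T/n$ terms. For these, our row-wise constant exceeds $L$ by a factor of order $\sqrt{T/n}$, so there is no conflict with our results.

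**Matrix-vector complexity.** The closest work concerns a single matrix. Jin, Karmarkar, Sidford, and Wang [10] solve Euclidean matrix games of bounded Frobenius norm with $\tilde O(\epsilon^{-2/3})$ products. Karmarkar, O'Carroll, and Sidford [11, 12] give deterministic methods for composite Euclidean games and simplex games, by learning a low-rank model of the matrix while optimizing. Lower bounds for simplex games appear in [13, 14]. In our problem, one product with the stacked matrix costs $n$ sample accesses, so bounds of this type correspond to $n^3/T^3$. For $p\le2$, Theorem 1(b) is a strongly convex counterpart of these Euclidean results. For $p>2$, a Frobenius-norm argument loses a factor $N^{1-2/p}$, which we avoid by changing the smoothing as the matrix is learned.

**Sample reuse.** Jin et al. [10] also show that one set of random samples can serve all inner problems of an accelerated method, provided the inner solutions are slightly perturbed. Our randomized method rests on this idea. For $p=1$ the loss separates over rows, and combining their finite-sum result with smoothing already leads to the exponents of Theorem 1(a). For $p>1$ the loss does not separate. We handle this through Lemma 1, which builds on the stable embedding of $\ell_p$ into $L_1$ [17].

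**Other techniques.** Our potential is a smoothed duality gap in the style of Nesterov [15], and our inner solver is proximal SVRG [16]. The deterministic method uses step damping, as in [18], and a variance correction similar to those of online learning [19]. The randomized lower bound follows the hidden random matrix method [20, 21] and uses the Householder factorization of Haar matrices [22]. The deterministic lower bound adapts the adversary of [9].

## 3 Robust Regression via MBO

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|=\|\cdot\|_2$. For a differentiable convex $f$, let $D_f(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle$.

**Sub-problem.** At the MBO iterate $\theta^k$, let $A_i\in\mathbb R^{N\times d}$ be the Jacobian of $F(\cdot;x_i)$, with rows $a_{ij}$, and let $b_i=F(\theta^k;x_i)-A_i\theta^k$. The sub-problem is to minimize

$$\Phi(\theta)=\frac1n\sum_{i=1}^n\|A_i\theta+b_i\|_p+H(\theta),\qquad H(\theta)=g(\theta)+\chi_{\mathcal C}(\theta)+\frac h2\|\theta-\theta^k\|^2,\tag{2}$$

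where $h>0$ and $\chi_{\mathcal C}$ is the indicator function of $\mathcal C$.

**Assumption 1.** We have $1\le p<\infty$, the function $H$ is proper, closed, and $\mu$-strongly convex, and $\|a_{ij}\|\le MN^{-1/p}$ for all $i,j$.

The hypotheses of [1, Theorem 1] imply Assumption 1. One may take $\mu=h+\beta$, where $\beta$ is the modulus of $g$. One may take $M$ to be their constant $M_G=N^{1/p}\sqrt d\,M_D$, where $M_D$ bounds the Jacobian entries. We also allow $\beta=0$.

**Queries.** An algorithm knows $H,p,M,\mu$, and the dimensions. A *query* $(i,v,y)$ returns $b_i$, $A_iv$, and $A_i^\top y$. Automatic differentiation answers it without forming the Jacobian. A *proximal query* $(i,v,\lambda)$, with $\lambda>0$, returns the minimizer of $\|A_i\theta+b_i\|_p+\lambda\|\theta-v\|^2$.

Each SADM step makes one proximal query, which its inner ADMM implements by repeated products with $A_i$ and $A_i^\top$. Our methods use only ordinary queries. Computations on $H$ and on stored answers are exact and are not counted as queries. We write $R^T$ for the value of $\Phi$ at the output, minus $\min\Phi$, after at most $T$ queries.

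## 4 Primal-Dual Methods with Stored Jacobian Products

### 4.1 Primal-Dual Averaging

By substituting $\theta=(M/\mu)\theta'$ and dividing $\Phi$ by $M^2/\mu$, we may assume $M=\mu=1$. Put $r=N^{-1/p}$, so that $\|a_{ij}\|\le r$. Stack the $A_i$ and $b_i$ into $A$ and $b$. For $z=(z_1,\dots,z_n)\in\mathbb R^{nN}$, let

$$\ell(z)=\frac1n\sum_i\|z_i\|_p,\qquad Y=\{y:\langle y,z\rangle\le\ell(z)\text{ for all }z\}.$$

Since $\ell(Av)\le\|v\|$, we have $\|A^\top y\|\le1$ on $Y$. For $\rho\in(0,r^2]^{nN}$, define the smooth convex function

$$\phi(z)=\phi_\rho(z)=\frac1n\sum_i\Big(\sum_j(z_{ij}^2+\rho_{ij})^{p/2}\Big)^{1/p}.$$

The triangle inequality gives $\ell\le\phi\le\ell+1$ and $\phi(z+z')\le\phi(z)+\ell(z')$. In particular, $\nabla\phi(z)\in Y$.

Both methods maintain a state $\sigma=(z,s,\alpha,c)\in\mathbb R^{nN}\times\mathbb R^d\times(0,\infty)\times\mathbb R$. For a matrix $B$ of the same size as $A$, set

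$$\Pi_B(\theta,y)=\big(B\theta+b,\ B^\top y,\ 1,\ H(\theta)-\langle y,b\rangle\big).$$

Initially $\rho\equiv r^2$ and $\sigma=\Pi_A(\theta_0,y_0)$, where $\theta_0=\arg\min H$ and $y_0\in\partial\ell(A\theta_0+b)$. This costs $2n$ queries. Every update adds to $\sigma$ a positive multiple of some $\Pi_A(\theta,y)$ with $\theta\in\operatorname{dom}H$ and $y\in Y$. We denote by $\bar\theta$ the correspondingly weighted average of these points $\theta$, including $\theta_0$. We also put

$$\theta(\sigma)=\arg\min_\theta\ \langle s,\theta\rangle+\alpha H(\theta).$$

The *implicit step* with matrix $B$ and weight $\lambda>0$ is

$$\begin{aligned}\hat\theta&=\arg\min_\theta\ \phi\big(z+\lambda(B\theta+b)\big)+\langle s,\theta\rangle+(\alpha+\lambda)H(\theta),\\ \hat z&=z+\lambda(B\hat\theta+b),\qquad\hat y=\nabla\phi(\hat z).\end{aligned}\tag{3}$$

The two methods approximate the step with $B=A$ in different ways.

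### 4.2 The Randomized Method

Let $1\le p\le2$ and keep $\rho\equiv r^2$. We express $\phi$ as an average of functions of one linear form each. First define a random probability vector $q\in\mathbb R^N$:

- For $p=1$, it is a uniformly random coordinate vector.
- For $p=2$, it is $(1/N,\dots,1/N)$.
- For $1<p<2$, take independent positive stable variables $S_j$ with $\mathbb Ee^{-tS_j}=e^{-t^{p/2}}$. Reweight their joint law by a density proportional to $\|S\|_1^{1/2}$, and set $q=S/\|S\|_1$.

Next draw $i\in[n]$ uniformly and independently. Let $\zeta\in\mathbb R^{nN}$ vanish outside block $i$ and have independent entries $\zeta_{ij}\sim\mathcal N(0,q_j/r^2)$ in that block. The law of $\zeta$ does not depend on the data, and $A^\top\zeta$ costs one query. Finally, let $\psi(t)=\sqrt{\pi/2}\,\mathbb E|t+Z|$, where $Z$ is standard normal.

**Lemma 1.** *We have $\phi(z)=\mathbb E\,\psi(\langle\zeta,z\rangle)$ and $\mathbb E\|A^\top\zeta\|^2\le1$. Moreover, for all $z,z'$,*

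$$\mathbb E\Big[\|A^\top\zeta\|^2\big(\psi'(\langle\zeta,z\rangle)-\psi'(\langle\zeta,z'\rangle)\big)^2\Big]\le6D_\phi(z,z').\tag{4}$$

With $B=A$, the objective in (3) is $f+\Gamma$, where $f=\mathbb Ef_\zeta$ and

$$f_\zeta(\theta)=\psi\big(\langle\zeta,z+\lambda b\rangle+\lambda\langle A^\top\zeta,\theta\rangle\big),\qquad\Gamma(\theta)=\langle s,\theta\rangle+(\alpha+\lambda)H(\theta).$$

Once $A^\top\zeta$ is stored, $f_\zeta$ is known in every later round without further queries.

**Algorithm 1.** Given $T$ and $\delta$, set

$$J=\lceil\log_3(18T^9/\delta^3)\rceil,\qquad K=\lfloor T/(82nJ)\rfloor,\qquad m=nK,\qquad\nu^2=\delta/(9m^4K^3).$$

Draw $J$ independent lists, each of $75m$ independent copies of $\zeta$, and store all products $A^\top\zeta$. For $t=1,\dots,K$:

1. Set $\lambda=mt$, $\eta=1/(24\lambda^2)$, and $w=\arg\min\Gamma$.
2. For each list in turn, compute $\nabla f(w)$, put $w_0=w$, and run through the entries $\zeta$ of the list with
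$$w_{l+1}=\operatorname{prox}_{\eta\Gamma}\big(w_l-\eta[\nabla f_\zeta(w_l)-\nabla f_\zeta(w)+\nabla f(w)]\big).$$
At the end of the list, replace $w$ by the mean of $w_0,\dots,w_{75m-1}$.
3. Set $u_t=w+\nu\xi_t$, with a fresh $\xi_t\sim\mathcal N(0,I_d)$.
4. Set $y=\nabla\phi(z+\lambda(Au_t+b))$ and $\theta=\arg\min\{\Gamma+\lambda\langle A^\top y,\cdot\rangle\}$. Add $\lambda\Pi_A(\theta,y)$ to $\sigma$.

Return whichever of $\bar\theta$ and $\theta_0$ has the smaller objective. Both values are known, since $\Phi(\bar\theta)=\ell(z)/\alpha+H(\bar\theta)$.

### 4.3 The Deterministic Method

Now let $1\le p<\infty$. We maintain a subspace $V\subseteq\mathbb R^d$, initially $\{0\}$, on which $A$ is known. Adding a vector to $V$ costs $n$ queries. Define the weights

$$\omega_{ij}=\frac1n\,u_{ij}^{p-2}\|u_i\|_p^{1-p},\qquad u_{ij}=(z_{ij}^2+\rho_{ij})^{1/2}.$$

They control both the curvature of $\phi$ in $z$ and its derivative in $\rho$. Hence, whenever a new direction has large curvature, decreasing $\rho$ gives a comparable decrease in $\phi$.

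**Algorithm 2.** Given $T$, set $K=\lfloor(T-2n)/(6n)\rfloor$, $\kappa=K/(864p^2)$, and $\gamma=1/(4p)$. Repeat $K$ times:

1. Add $\theta(\sigma)$ and $A^\top\nabla\phi(z)$ to $V$. Let $P$ be the orthogonal projector onto $V$.
2. Compute (3) with $B=AP$ and $\lambda=\sqrt{\kappa\alpha}$.
3. Set $v_1=(I-P)\hat\theta$ and $v_2=(I-P)A^\top\hat y$, and add them to $V$. Let $Q$ be the orthogonal projector onto their span, and compute $E=\sum_{i,j}\omega_{ij}\|Qa_{ij}\|^2$.
4. If $E>1/(p\kappa)$, decrease each $\rho_{ij}$ by $\gamma\|Qa_{ij}\|^2$ and leave $\sigma$ unchanged.
5. Otherwise, set
$$\Delta=D_\phi(z,\hat z)+\frac\alpha2\|\hat\theta-\theta(\sigma)\|^2,\qquad\Lambda=\max\{1,\kappa\Delta/\gamma^2\},$$
and add $\frac{\lambda}{1+8\Lambda}\Pi_A(\hat\theta,\hat y)$ to $\sigma$.

Return $\bar\theta$.

### 4.4 Convergence

**Theorem 1.** *There is an absolute constant $C$ such that the following hold under Assumption 1.*

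*(a) Let $1\le p\le2$, $0<\delta\le1/2$, and $T\ge Cn\log(T/\delta)$. Algorithm 1 makes at most $T$ queries and satisfies*

$$\mathbb P\Big(R^T>C\,\frac{M^2}{\mu}\,\frac{n^2\log^3(T/\delta)}{T^3}\Big)\le\delta.$$

*With $\delta=T^{-3}$, it also satisfies $\mathbb E[R^T]\le CM^2n^2\log^3T/(\mu T^3)$.*

*(b) Let $1\le p<\infty$ and $T\ge8n$. Algorithm 2 makes at most $T$ queries and satisfies*

$$R^T\le C\,\frac{M^2}{\mu}\,\frac{p^2n^3}{T^3}.$$

The proof is in Appendix A, and Lemma 1 is proved in Appendix B. We make four remarks.

First, each method returns a single point of $\mathcal C$, so there is no feasibility gap. If $M$ stays bounded along the MBO iterates, part (b) with growing budgets gives the vanishing sub-problem errors required in [1, Proposition 1], with no failure probability.

Second, part (a) improves on $M^2n/(\mu T^2)$ once $T\gtrsim n\log^3T$, and part (b) does so once $T\gtrsim p^2n^2$. If the losses have a Lipschitz constant $L<M$, these thresholds grow by $(M/L)^2$.

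Third, the bounds depend on $N$ and $d$ only through $M$. Since $nN$ queries reveal all the Jacobians, the range of interest is $T<nN$.

Finally, the savings in queries require storage and side computation. Algorithm 1 stores $O(T)$ vectors. Per query, it performs on average at most $T/n$ inner steps, each consisting of $O(d+N)$ operations and one proximal step on $g+\chi_{\mathcal C}$. Algorithm 2 solves one explicit convex problem per iteration, with a matrix of rank $O(T/n)$.

## 5 Lower Bounds

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for all $1\le p<\infty$, $M,\mu>0$, and $T\ge n\ge1$.*

*(a) For every randomized algorithm making at most $T$ queries, ordinary or proximal, there is an instance of (2) on which*

$$\mathbb P\Big(R^T\ge c\,\frac{M^2}\mu\,\frac{n^2}{T^3}\Big)\ge\frac12.$$

*(b) For every deterministic algorithm making at most $T$ ordinary queries, there is an instance of (2) on which $R^T\ge cM^2n^3/(\mu T^3)$.*

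*The instances have $N=O(T/n)$ and $d=O(T)$. They satisfy Assumption 1 and the hypotheses of [1, Theorem 1].*

The proof is in Appendix C. It places no linear-span restriction on the algorithm. Together, the two theorems show that for $p\le2$ randomization improves the optimal error by a factor of $n$, up to logarithms.

## 6 Conclusion

Under the bounded-Jacobian assumption, the optimal error for the MBO sub-problem is cubic in $1/T$ for every finite $p$. We have determined its dependence on $n$ for deterministic methods, and up to logarithms for randomized methods when $p\le2$. It remains open whether these logarithms can be removed, and what the optimal randomized dependence on $n$ is when $p>2$.

## References

1. Moharrer, A., Kamran, K., Yeh, E., Ioannidis, S.: Robust regression via model based methods. ECML-PKDD (2021). arXiv:2106.10759
2. Ochs, P., Fadili, J., Brox, T.: Non-smooth non-convex Bregman minimization: unification and new algorithms. J. Optim. Theory Appl. (2019)
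3. Wang, H., Banerjee, A.: Online alternating direction method. ICML (2012)
4. Azadi, S., Sra, S.: Towards an optimal stochastic alternating direction method of multipliers. ICML (2014)
5. Harvey, N., Liaw, C., Randhawa, S.: Simple and optimal high-probability bounds for strongly-convex stochastic gradient descent. arXiv:1909.00843
6. Allen-Zhu, Z.: Katyusha: the first direct acceleration of stochastic gradient methods. J. Mach. Learn. Res. (2018)
7. Chambolle, A., Ehrhardt, M., Richtárik, P., Schönlieb, C.-B.: Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. SIAM J. Optim. (2018)
8. Song, C., Wright, S., Diakonikolas, J.: Variance reduction via primal-dual accelerated dual averaging for nonsmooth convex finite-sums. ICML (2021)
9. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. NeurIPS (2016)
10. Jin, Y., Karmarkar, I., Sidford, A., Wang, J.: Reusing samples in variance reduction. arXiv:2509.02526
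11. Karmarkar, I., O'Carroll, L., Sidford, A.: Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426
12. Karmarkar, I., O'Carroll, L., Sidford, A.: Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347
13. Kornowski, G., Shamir, O.: The oracle complexity of simplex-based matrix games. COLT (2025)
14. Wu, W., Fang, C.: Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095
15. Nesterov, Y.: Excessive gap technique in nonsmooth convex minimization. SIAM J. Optim. (2005)
16. Xiao, L., Zhang, T.: A proximal stochastic gradient method with progressive variance reduction. SIAM J. Optim. (2014)
17. Bretagnolle, J., Dacunha-Castelle, D., Krivine, J.-L.: Lois stables et espaces $L^p$. Ann. Inst. H. Poincaré B (1966)
18. Carmon, Y., Hausler, D., Jambulapati, A., Jin, Y., Sidford, A.: Optimal and adaptive Monteiro-Svaiter acceleration. NeurIPS (2022)
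19. Steinhardt, J., Liang, P.: Adaptivity and optimism: an improved exponentiated gradient algorithm. ICML (2014)
20. Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B.: The gradient complexity of linear regression. COLT (2020)
21. Dereziński, M., Epperly, E., Meyer, R.: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842
22. Stewart, G.W.: The efficient generation of random orthogonal matrices with an application to condition estimators. SIAM J. Numer. Anal. (1980)
23. Kashin, B.S.: Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR Ser. Mat. (1977)
24. Meckes, E.: The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press (2019)

## A Proof of Theorem 1

We keep the normalization $M=\mu=1$.

### A.1 The Potential

Define

$$\mathcal E(\sigma)=\phi(z)+c-\min_\theta\{\langle s,\theta\rangle+\alpha H(\theta)\}.$$

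This function is jointly convex in $\sigma$. Its gradient in $s$ is $-\theta(\sigma)$, which is $1/\alpha$-Lipschitz in $s$.

**Lemma 2.** *Initially $\mathcal E\le3/2$. At all times, $0\le\alpha(\Phi(\bar\theta)-\min\Phi)\le\mathcal E(\sigma)$.*

*Proof.* Initially, $\phi(z)\le1+\langle y_0,A\theta_0+b\rangle$ and $H(\theta)\ge H(\theta_0)+\frac12\|\theta-\theta_0\|^2$. Therefore

$$\mathcal E\le1+\max_\theta\Big\{\langle A^\top y_0,\theta_0-\theta\rangle-\tfrac12\|\theta-\theta_0\|^2\Big\}\le\tfrac32.$$

At any time, $\sigma=\sum_t\lambda_t\Pi_A(\theta_t,y_t)$ with $\lambda_t>0$ and $y_t\in Y$. We have $\phi(z)\ge\alpha\ell(A\bar\theta+b)$ and $\sum_t\lambda_tH(\theta_t)\ge\alpha H(\bar\theta)$. Bounding the minimum in $\mathcal E$ by its value at $\theta^*=\arg\min\Phi$ gives

$$\mathcal E\ge\alpha\Phi(\bar\theta)-\sum_t\lambda_t\big(\langle y_t,A\theta^*+b\rangle+H(\theta^*)\big)\ge\alpha\big(\Phi(\bar\theta)-\Phi(\theta^*)\big).\qquad\square$$

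**Lemma 3.** *Fix $B$, $z'$, and $\lambda>0$. Let $y=\nabla\phi(z')$, and let $\theta$ minimize $\langle s+\lambda B^\top y,\cdot\rangle+(\alpha+\lambda)H$. Put $\sigma^+=\sigma+\lambda\Pi_B(\theta,y)$, with first component $z^+$. Then*

$$\mathcal E(\sigma^+)\le\mathcal E(\sigma)+D_\phi(z^+,z')-D_\phi(z,z')-\frac\alpha2\|\theta-\theta(\sigma)\|^2.$$

*If $z'$ is the point $\hat z$ of (3), then $\theta=\hat\theta$ and $z^+=z'$.*

*Proof.* Since $\theta=\theta(\sigma^+)$, substitution gives

$$\mathcal E(\sigma^+)=\big[\phi(z^+)-\langle y,z^+-z\rangle\big]+c-\big[\langle s,\theta\rangle+\alpha H(\theta)\big].$$

The first bracket equals $\phi(z)+D_\phi(z^+,z')-D_\phi(z,z')$. The second exceeds its minimum over $\theta$ by at least $\frac\alpha2\|\theta-\theta(\sigma)\|^2$. The last claim is the optimality condition of (3). $\square$

### A.2 Proof of Part (a)

For large $C$, the condition on $T$ gives $K\ge1$. The lists cost $75mJ$ queries. Each round needs $J$ gradients of $f$ and the products $Au_t$, $A^\top y$, and $A\theta$, which cost $(2J+3)n$ queries. Including initialization, the total is at most $82nKJ\le T$.

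Define the seminorm $|z|^2=\mathbb E\langle\zeta,z\rangle^2$. We have $\psi''(t)=e^{-t^2/2}\in(0,1]$. Lemma 1 and the Cauchy–Schwarz inequality therefore give

$$\begin{gathered}D_\phi(z,z')\le\tfrac12|z-z'|^2,\qquad\|A^\top(\nabla\phi(z)-\nabla\phi(z'))\|\le|z-z'|,\\|Av|\le\|v\|,\qquad\mathbb E|A\xi_t|^2\le1.\end{gathered}\tag{5}$$

In round $t$, the function $\Gamma$ is strongly convex with modulus $\alpha^+=\alpha+\lambda=1+mt(t+1)/2$. In particular,

$$\lambda^2\le2m\alpha^+.\tag{6}$$

*Step 1: the inner solver.* Fix a state for round $t$ that does not depend on the lists, and let $\hat\theta=\arg\min(f+\Gamma)$. We claim that line 2 returns a point $w$ with

$$\mathbb E\|w-\hat\theta\|^2\le2m\,3^{-J}.\tag{7}$$

Write $D(\theta)=D_f(\theta,\hat\theta)$. By (4), $\mathbb E\|\nabla f_\zeta(\theta)-\nabla f_\zeta(\hat\theta)\|^2\le6\lambda^2D(\theta)$.

Consider one list, and condition on its starting point $w$ and on $w_l$. The bracket $G_l$ in line 2 has mean $\nabla f(w_l)$. Since a variance is at most the corresponding second moment,

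$$\mathbb E\|G_l-\nabla f(\hat\theta)\|^2\le12\lambda^2\big(D(w_l)+D(w)\big)=\frac{D(w_l)+D(w)}{2\eta}.$$

The map $\operatorname{prox}_{\eta\Gamma}$ is $(1+\eta\alpha^+)^{-1}$-Lipschitz and sends $\hat\theta-\eta\nabla f(\hat\theta)$ to $\hat\theta$. Also, $\langle\nabla f(w_l)-\nabla f(\hat\theta),w_l-\hat\theta\rangle\ge D(w_l)$. Hence

$$(1+2\eta\alpha^+)\,\mathbb E\|w_{l+1}-\hat\theta\|^2\le\|w_l-\hat\theta\|^2-\tfrac32\eta D(w_l)+\tfrac12\eta D(w).$$

Let $\Psi(\theta)=2\alpha^+\|\theta-\hat\theta\|^2+\frac32D(\theta)$, which is convex, and let $w^+$ be the mean computed at the end of the list. Summing over $l$, and using Jensen's inequality and (6), we obtain

$$\mathbb E\Psi(w^+)\le\frac{24\lambda^2+2\alpha^+}{75m}\|w-\hat\theta\|^2+\tfrac12D(w)\le\tfrac13\Psi(w).$$

The initial point $w=\arg\min\Gamma$ satisfies $\|w-\hat\theta\|\le\|\nabla f(\hat\theta)\|/\alpha^+\le\lambda/\alpha^+\le1$. By (5) and (6), it has $\Psi(w)\le2\alpha^++\frac34\lambda^2\le4m\alpha^+$. This proves (7).

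*Step 2: an ideal run.* Consider the run in which line 3 is replaced by $u_t=\hat\theta+\nu\xi_t$. The points $\theta$ and $\hat\theta$ minimize $\Gamma+\lambda\langle A^\top y,\cdot\rangle$ and $\Gamma+\lambda\langle A^\top\hat y,\cdot\rangle$, respectively. By (5) and (6),

$$\|\theta-\hat\theta\|\le\frac\lambda{\alpha^+}\|A^\top(y-\hat y)\|\le2m\nu|A\xi_t|.$$

Thus $|A(\theta-u_t)|\le3m\nu|A\xi_t|$. Apply Lemma 3 with $B=A$ and $z'=z+\lambda(Au_t+b)$. The increase of $\mathcal E$ in round $t$ is at most

$$D_\phi(z^+,z')\le\tfrac92\lambda^2m^2\nu^2|A\xi_t|^2.$$

The sum of these nonnegative bounds has expectation at most $\frac92m^4K^3\nu^2=\delta/2$. By Markov's inequality and Lemma 2, the ideal run ends with $\mathcal E\le5/2$ with probability at least $1-\delta/2$.

*Step 3: comparison of the runs.* In both runs, the state before round $t$ is the same deterministic function of $u_1,\dots,u_{t-1}$. Given these vectors and the lists, $u_t$ has law $\mathcal N(\hat\theta,\nu^2I)$ in the ideal run and $\mathcal N(w,\nu^2I)$ in the actual run.

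In the ideal run, $u_1,\dots,u_{t-1}$ are independent of the lists, so (7) applies. The chain rule for relative entropy, applied to the joint laws of the lists and $(u_1,\dots,u_K)$, gives

$$\mathrm{KL}(\text{ideal}\,\|\,\text{actual})=\sum_{t=1}^K\frac{\mathbb E_{\rm ideal}\|w-\hat\theta\|^2}{2\nu^2}\le\frac{9m^5K^4}{\delta\,3^J}\le\frac{\delta^2}2,$$

where we used $m,K\le T$. By Pinsker's inequality, the two laws are within total variation distance $\delta/2$.

The actual run therefore ends with $\mathcal E\le5/2$ with probability at least $1-\delta$. Its final weight satisfies $\alpha\ge mK^2/2$, so on this event Lemma 2 gives

$$R^T\le\frac5{nK^3}\le\frac{5\cdot164^3\,n^2J^3}{T^3}.$$

Since $J=O(\log(T/\delta))$, this is the tail bound. In all cases $R^T\le\Phi(\theta_0)-\min\Phi\le3/2$, so taking $\delta=T^{-3}$ gives the bound in expectation. $\square$

### A.3 Proof of Part (b)

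Each iteration uses two products with $A^\top$ and at most four with $A$. The total number of queries is thus at most $2n+6nK\le T$.

The projectors $Q$ from different iterations have orthogonal ranges, so the sum of $\|Qa_{ij}\|^2$ over all iterations is at most $r^2$. Consequently, $\rho_{ij}\ge(1-\gamma)r^2\ge\frac34r^2$ throughout.

*Step 1: local estimates.* We have $\partial\phi/\partial\rho_{ij}=\omega_{ij}/2$. Moreover,

$$\frac{\partial^2u_{ij}^p}{\partial z_{ij}^2}=p\,u_{ij}^{p-2}\Big(1+(p-2)\frac{z_{ij}^2}{u_{ij}^2}\Big)\le p^2u_{ij}^{p-2}.$$

Since $t\mapsto t^{1/p}$ is increasing and concave, it follows that $\nabla^2\phi(z)\preceq p\operatorname{diag}(\omega)$.

Suppose that we either move $z$ by $Av$ with $\|v\|\le\gamma$, or make any part of the decrease in line 4. The derivatives of $\log u_{ij}$ in $z_{ij}$ and $\rho_{ij}$ are bounded in absolute value by $1/r$ and $1/r^2$. So each $\log u_{ij}$ changes by at most $\gamma$. Each $\log\omega_{ij}$ then changes by at most $(|p-2|+p-1)\gamma\le1/2$, and the weights change by a factor of at most $2$.

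If line 4 is executed, $\mathcal E$ therefore decreases by at least

$$\gamma E/4\ge\gamma^2/\kappa.\tag{8}$$

If line 5 is executed, Taylor's formula gives

$$D_\phi(z+Av,z)\le pE\|v\|^2\le\|v\|^2/\kappa\qquad\text{for }v\in\operatorname{range}Q,\ \|v\|\le\gamma.\tag{9}$$

*Step 2: the model errors.* Suppose line 5 is executed. Since $P\theta(\sigma)=\theta(\sigma)$,

$$\alpha\|v_1\|^2\le\alpha\|\hat\theta-\theta(\sigma)\|^2\le2\Delta.\tag{10}$$

If $v_2\ne0$, take $0<\varepsilon\le\gamma$ and $v=\varepsilon v_2/\|v_2\|$. As $A^\top\nabla\phi(z)$ is orthogonal to $v$,

$$\begin{aligned}\varepsilon\|v_2\|&=\langle\hat y-\nabla\phi(z),Av\rangle\\&=D_\phi(z,\hat z)+D_\phi(z+Av,z)-D_\phi(z+Av,\hat z)\le\Delta+\varepsilon^2/\kappa.\end{aligned}$$

Choose $\varepsilon=\sqrt{\kappa\Delta/\Lambda}\le\gamma$ if $\Delta>0$, and let $\varepsilon\to0$ otherwise. In all cases,

$$\kappa\|v_2\|^2\le4\Lambda\Delta.\tag{11}$$

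*Step 3: the damped update.* Put $\tau=1/(8\Lambda)$ and

$$\hat\sigma=\sigma+\lambda\Pi_{AP}(\hat\theta,\hat y),\qquad\sigma'=\sigma+\tau\lambda(Av_1,v_2,0,0).$$

Because $\Pi_A(\hat\theta,\hat y)=\Pi_{AP}(\hat\theta,\hat y)+(Av_1,v_2,0,0)$, the new state in line 5 is $\sigma^+=(\tau\hat\sigma+\sigma')/(1+\tau)$. By Lemma 3, $\mathcal E(\hat\sigma)\le\mathcal E(\sigma)-\Delta$.

The first-order terms in $\mathcal E(\sigma')-\mathcal E(\sigma)$ vanish, since $\langle\nabla\phi(z),Av_1\rangle=\langle\theta(\sigma),v_2\rangle=0$. By (10),

$$\|\tau\lambda v_1\|\le\tau\sqrt{2\kappa\Delta}\le\tau\gamma\sqrt{2\Lambda}\le\gamma,$$

so (9) applies. Together with (10), (11), and $\lambda^2=\kappa\alpha$, it gives

$$\mathcal E(\sigma')-\mathcal E(\sigma)\le\tau^2\Big(\alpha\|v_1\|^2+\frac\kappa2\|v_2\|^2\Big)\le4\tau^2\Lambda\Delta=\frac{\tau\Delta}2.$$

By convexity of $\mathcal E$,

$$\mathcal E(\sigma^+)\le\mathcal E(\sigma)-\frac{\tau\Delta}{2(1+\tau)}\le\mathcal E(\sigma)-\frac\Delta{18\Lambda}.\tag{12}$$

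*Step 4: counting.* By (8) and (12), $\mathcal E$ never increases. It decreases by at least $\gamma^2/(18\kappa)=3/K$ whenever line 4 is executed or $\Lambda>1$. Since $0\le\mathcal E\le3/2$, at least $K/2$ iterations execute line 5 with $\Lambda=1$. Each of these replaces $\alpha$ by $\alpha+\sqrt{\kappa\alpha}/9$.

While $\alpha<\kappa$, such an iteration multiplies $\alpha$ by at least $10/9$. As $\alpha\ge1$ initially, at most $10\kappa\le K/4$ of them occur before $\alpha\ge\kappa$. Each later one increases $\sqrt\alpha$ by at least

$$\frac{\sqrt\kappa}{9(1+\sqrt{10/9})}\ge\frac{\sqrt\kappa}{20}.$$

Thus the final weight is at least $\kappa(K/80)^2$. Lemma 2 gives $R^T=O(p^2/K^3)$, and $K\ge T/(14n)$ completes the proof. $\square$

## B Proof of Lemma 1

We first show that, for $v\in\mathbb R_+^N$,

$$\mathbb E\langle q,v\rangle^{1/2}=r\Big(\sum_jv_j^{p/2}\Big)^{1/p}.\tag{13}$$

This is immediate for $p=1$ and $p=2$. For $1<p<2$, Laplace transforms show that, before reweighting, $\langle S,v\rangle$ has the law of $(\sum_jv_j^{p/2})^{2/p}S_1$. Also, $\mathbb ES_1^{1/2}<\infty$, because $1/2<p/2$. The left side of (13) equals $\mathbb E\langle S,v\rangle^{1/2}/\mathbb E\|S\|_1^{1/2}$, with both expectations taken before reweighting. This proves (13).

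Condition on $(i,q)$. Then $\zeta$ is a centered Gaussian vector, with covariance $\Sigma$ say, and

$$\mathbb E[\psi(\langle\zeta,z\rangle)\mid i,q]=\frac1r\Big(\sum_jq_j(z_{ij}^2+r^2)\Big)^{1/2},\qquad\mathbb E[\|A^\top\zeta\|^2\mid i,q]=\sum_j\frac{q_j\|a_{ij}\|^2}{r^2}\le1.$$

Averaging and using (13) gives the first two claims.

Still conditioning on $(i,q)$, reweight the law of $\zeta$ by $\psi''(\langle\zeta,z\rangle)=e^{-\langle\zeta,z\rangle^2/2}$. The result is a centered Gaussian with covariance

$$\Sigma-\frac{\Sigma zz^\top\Sigma}{1+z^\top\Sigma z}\preceq\Sigma,$$

under which $\|A^\top\zeta\|^2$ still has mean at most $1$. Centered jointly Gaussian variables satisfy $\mathbb E[X^2X'^2]\le3\,\mathbb EX^2\,\mathbb EX'^2$. Apply this to $\langle\zeta,v\rangle$ and each coordinate of $A^\top\zeta$, sum over the coordinates, and average over $(i,q)$. For all $z,v\in\mathbb R^{nN}$, we get

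$$\mathbb E\big[\|A^\top\zeta\|^2\langle\zeta,v\rangle^2\psi''(\langle\zeta,z\rangle)\big]\le3\,\mathbb E\big[\langle\zeta,v\rangle^2\psi''(\langle\zeta,z\rangle)\big]=3\,v^\top\nabla^2\phi(z)v.$$

Taylor's formula with integral remainder now gives

$$\mathbb E\big[\|A^\top\zeta\|^2D_\psi(\langle\zeta,z\rangle,\langle\zeta,z'\rangle)\big]\le3D_\phi(z,z').$$

Finally, $\psi$ is convex and $1$-smooth, so $(\psi'(t)-\psi'(t'))^2\le2D_\psi(t,t')$. This yields (4). $\square$

## C Proof of Theorem 2

By rescaling, we may take $M=\mu=1$. Our instances have $F(\theta;x_i)=A_i\theta$, $g(\theta)=\frac14\|\theta\|^2$, $h=\frac12$, and a compact convex set $\mathcal C$ containing $0$ and $\theta^k$. They therefore satisfy the hypotheses of [1, Theorem 1]. Up to an additive constant, $H(\theta)=\frac12\|\theta-\theta^k/2\|^2+\chi_{\mathcal C}(\theta)$. We may assume that the output lies in $\mathcal C$, since otherwise $R^T=\infty$.

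Kashin's theorem [23] gives an absolute constant $c_0\in(0,1]$ and, for every $D$, a matrix $U\in\mathbb R^{2D\times D}$ with orthonormal columns such that $\|Uz\|_1\ge c_0\sqrt{2D}\|z\|$ for all $z$. Set $N=2D$, $W=\frac12N^{-1/p}U$, and $c_1=c_0/\sqrt8$. By Hölder's inequality,

$$\|Wz\|_p\ge c_1\|z\|/\sqrt D.\tag{14}$$

If $B$ has operator norm at most $2$, every row of $WB$ has norm at most $N^{-1/p}$, as Assumption 1 requires.

### C.1 Two Lemmas on Random Rotations

Let $\mathcal O_D$ be the uniform distribution on the orthogonal $D\times D$ matrices with determinant $(-1)^{D-1}$. Almost surely, such a matrix $O$ has $1$ as a simple eigenvalue. We call a corresponding unit eigenvector $u$ its *axis*. By invariance under conjugation, the axis is uniform on the sphere, up to sign.

**Lemma 4.** *Suppose an algorithm makes $t<D$ adaptive products with $O\sim\mathcal O_D$ or $O^\top$, and outputs a unit vector $v$. Then*

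$$\mathbb E\langle u,v\rangle^2\le\sum_{j=0}^t\frac1{D-j}.$$

*Proof.* Fix the algorithm's random seed and use induction on $t$. For $t=0$, the expectation is $1/D$.

For $t\ge1$, let the unit vector $v_1$ be the first query. Since $O^\top$ has the same law and axis as $O$, we may assume that the answer is $Ov_1$. Almost surely $Ov_1\ne v_1$. Let $S$ be the reflection in the hyperplane orthogonal to $Ov_1-v_1$, which exchanges $Ov_1$ and $v_1$. Since $\langle u,Ov_1-v_1\rangle=0$, the matrix $SO$ fixes both $v_1$ and $u$.

Let $O'$ be the restriction of $SO$ to $v_1^\perp$. Its determinant is $(-1)^{D-2}$. The law of $O$ is invariant under right multiplication by rotations fixing $v_1$. Hence, conditionally on $Ov_1$, we have $O'\sim\mathcal O_{D-1}$. The axis $u'$ of $O'$ is the normalized projection of $u$ onto $v_1^\perp$.

Because $S$ is known, each remaining product can be simulated by one product with $O'$ or $O'^\top$. Choose a unit vector $v'\perp v_1$ with $v\in\operatorname{span}(v_1,v')$. Then

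$$\langle u,v\rangle^2\le\langle u,v_1\rangle^2+\langle u,v'\rangle^2\le\langle u,v_1\rangle^2+\langle u',v'\rangle^2.$$

The first term has mean $1/D$, and the induction hypothesis bounds the mean of the second. $\square$

**Lemma 5.** *Let $D\ge3$ be odd, let $O\sim\mathcal O_D$, and fix a unit vector $e$. With probability at least $3/4$,*

$$\langle u,e\rangle^2\ge\frac1{64D}\quad\text{and}\quad e=\langle u,e\rangle u+(O-I)^\top w\ \text{ for some }w\text{ with }\|w\|\le12\sqrt D.\tag{15}$$

*Proof.* A coordinate of a uniform unit vector has density at most $\sqrt{D/(2\pi)}$. So the first condition fails with probability at most $1/8$.

Here $O$ is Haar distributed on $SO(D)$. Write its other eigenvalues as $\exp(\pm\mathrm i\vartheta_j)$, with $\vartheta_j\in(0,\pi)$. By the Weyl integration formula [24, Ch. 3], these angles have intensity

$$\frac2\pi\sum_{l=0}^{(D-3)/2}\sin^2\big((l+\tfrac12)\vartheta\big)\le\frac D\pi.$$

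Let $\vartheta_0=\pi/(16D)$. The event $\mathcal G$ that all angles exceed $\vartheta_0$ has probability at least $15/16$.

Take $w=(O^\top-I)^+e$, where $+$ denotes the pseudoinverse. This gives the decomposition in (15). Invariance under conjugation and the inequality $|\exp(\mathrm i\vartheta)-1|\ge2\vartheta/\pi$ show that, given the angles, $\|w\|^2$ has mean at most $\frac{\pi^2}{2D}\sum_j\vartheta_j^{-2}$. Thus

$$\mathbb E[\|w\|^2\mathbf 1_{\mathcal G}]\le\frac{\pi^2}{2D}\cdot\frac D{\pi\vartheta_0}=8D.$$

By Markov's inequality, $\mathbb P(\|w\|^2>128D)\le1/16+1/16=1/8$. $\square$

### C.2 Proof of Part (a)

*The instance.* Set $K=\lceil8T/n\rceil$, $D=100K+1$, and $\tau=c_1/(24nD)$. Write $\theta=(\theta_i',\theta_i'')_{i\in[n]}$, with all blocks in $\mathbb R^D$. Draw independent $O_i\sim\mathcal O_D$, with axes $u_i$, and define

$$A_i\theta=W(O_i\theta_i'-\theta_i''),\qquad\mathcal C=\{\theta:\ \theta_i'=\theta_i'',\ \|\theta_i'\|\le1\text{ for all }i\}.$$

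Let every block of $\theta^k$ equal $2\tau e$. On $\mathcal C$, write $\theta_i$ for the common value of $\theta_i'$ and $\theta_i''$. Up to a constant, $\Phi=\sum_i\Phi_i(\theta_i)$, where

$$\Phi_i(\theta_i)=\frac1n\|W(O_i-I)\theta_i\|_p+\|\theta_i\|^2-2\tau\langle e,\theta_i\rangle.$$

Suppose $O_i$ satisfies (15), and put $\theta_i^*=\tau\langle u_i,e\rangle u_i$. Since $2\tau\|w\|\le c_1/(n\sqrt D)$, inequality (14) gives

$$\Phi_i(\theta_i)\ge\|\theta_i\|^2-2\langle\theta_i^*,\theta_i\rangle,$$

with equality at $\theta_i^*$. Hence, if $\theta_i$ is a multiple of the unit vector $v_i$,

$$\Phi_i(\theta_i)-\min\Phi_i\ge\|\theta_i-\theta_i^*\|^2\ge\frac{\tau^2}{64D}\big(1-\langle u_i,v_i\rangle^2\big).\tag{16}$$

*Simulating queries.* An ordinary query to sample $i$ needs one product with $O_i$ and one with $O_i^\top$. The same holds for a proximal query. Indeed, write $A_i=WB_i$, so that $B_iB_i^\top=2I$. The answer to $(i,v,\lambda)$ is

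$$v+\tfrac12B_i^\top(z-B_iv),\qquad\text{where}\quad z=\arg\min_z\ \|Wz\|_p+\tfrac\lambda2\|z-B_iv\|^2.$$

*Counting.* Let $v_i$ be the direction of block $i$ of the output, with $v_i=e$ if that block is zero. Call sample $i$ *unsolved* if it receives at most $K$ queries, satisfies (15), and has $\langle u_i,v_i\rangle^2\le1/2$.

At most $n/8$ samples receive more than $K$ queries. For a given $i$, condition on the other matrices, and stop the algorithm with an arbitrary output if it attempts a $(K+1)$-th query to $i$. Lemma 4 bounds the expected squared correlation of this stopped algorithm by $(2K+1)/(D-2K)\le1/32$. So the probability that $i$ receives at most $K$ queries and has $\langle u_i,v_i\rangle^2>1/2$ is at most $1/16$.

With Lemma 5, the expected number of samples that are not unsolved is at most $n(\frac18+\frac1{16}+\frac14)=\frac{7n}{16}$. By Markov's inequality, at least $n/8$ samples are unsolved with probability at least $1/2$. In that case, (16) gives

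$$R^T\ge\frac n8\cdot\frac{\tau^2}{128D}=\Omega\Big(\frac1{nD^3}\Big)=\Omega\Big(\frac{n^2}{T^3}\Big).$$

By averaging, some fixed choice of the $O_i$ has this property with probability at least $1/2$ over the algorithm's randomness. $\square$

### C.3 Proof of Part (b)

For $n<4$, the claim follows from part (a). Let $n\ge4$, $K=\lceil8T/n\rceil$, $D=2K$, $d=T+K+2$, and $\tau=c_1/(3K)$. Divide the queries into $K$ consecutive rounds of at most $n/4$ queries each. Let $\mathcal C$ be the unit ball, fix a unit vector $v_0$, and put $\theta^k=2\tau v_0$.

We construct orthonormal vectors $v_0,\dots,v_K\in\mathbb R^d$, sets $I_1,\dots,I_K\subseteq[n]$, and, for each $i$, orthonormal vectors $w_{it}\in\mathbb R^D$. The instance is

$$A_i=W\sum_{t:\,i\in I_t}w_{it}(v_{t-1}-v_t)^\top.$$

The sum has operator norm at most $2$, so Assumption 1 holds.

During round $t$, answer queries using only the terms with index below $t$. At the end of the round, make the following choices:

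- Choose $v_t$ orthogonal to $v_0,\dots,v_{t-1}$ and to every vector $v$ queried so far. For $t=K$, also make it orthogonal to the output.
- Let $I_t$ consist of the samples that were not queried in round $t$ and have received at most $K$ queries so far. Then $|I_t|\ge n-n/4-n/8\ge n/2$.
- For $i\in I_t$, choose $w_{it}$ orthogonal to the earlier vectors $w_{it'}$ and to $W^\top y$ for every query $(i,v,y)$ made so far. These are fewer than $D$ constraints.

The answers are consistent with the final instance. Consider a query $(i,v,y)$ in round $t$, and a term of $A_i$ with index $t'\ge t$. Since $i\notin I_t$, we have $t'>t$. Both $v_{t'-1}$ and $v_{t'}$ are then orthogonal to $v$, and $w_{it'}$ is orthogonal to $W^\top y$. The term therefore contributes nothing to either product.

Let $\theta$ be the output, and put $\xi_t=\langle v_t,\theta\rangle$, so that $\xi_K=0$. By (14) and the Cauchy–Schwarz inequality,

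$$\frac1n\sum_i\|A_i\theta\|_p\ge\frac{c_1}{\sqrt2K}\sum_{t=1}^K\frac{|I_t|}n|\xi_{t-1}-\xi_t|\ge\tau|\xi_0|.$$

Dropping a constant, $H(\theta)=\frac12\|\theta\|^2-\tau\langle v_0,\theta\rangle$ on $\mathcal C$. Hence $\Phi(\theta)\ge0$. On the other hand, the feasible point $\frac\tau{K+1}\sum_{t=0}^Kv_t$ is annihilated by every $A_i$ and has objective $-\tau^2/(2(K+1))$. Therefore

$$R^T\ge\frac{\tau^2}{2(K+1)}=\Omega\Big(\frac{n^3}{T^3}\Big).\qquad\square$$
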